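# Asymptotic Normality of a Targeted Highly Adaptive Lasso with the Smallest Possible Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise inference for a non-pathwise differentiable target function, such as the dose-response curve (DRC), in the $k$-th order Highly Adaptive Lasso (HAL) class on $[0,1]^d$. Rodriguez, Diaz-Ordaz, Lehmann and van der Laan (2026) obtain asymptotic normality at rate $n^{-(k+1)/(2k+3)}$, up to unspecified logarithms, from a uniform sieve approximation assumption. We show that no sieve satisfies this assumption, and we prove a theorem that does not need it. Our estimator leaves a sparse grid of splines unpenalized in the LASSO targeting step. For every $k\ge0$ and $d\ge1$ it is asymptotically normal at almost every point, at the dimension-free rate and under weaker nuisance conditions. With standard error of order $s_n$, the normal approximation holds uniformly over the class outside a set of measure $O((\rho_n/s_n)^{2k+3})$ plus nuisance terms, for an explicit rate $\rho_n$. We prove a matching lower bound for all estimators, including the power of $\log n$ in every dimension.

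## 1 Introduction

Targeted minimum loss estimation (TMLE) corrects an initial fit of the data distribution along the canonical gradient of the parameter of interest. The value of a function at a point usually has no such gradient. One can target a finite-dimensional projection of the function instead, but the resulting confidence interval is useful only where the projection bias is negligible. In this article we determine how short such intervals can be, and at how many points they must fail.

Our running example is the DRC. We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with arbitrary covariates $W$, an exposure $A\in[0,1]^d$ and an outcome $Y$. Write $\bar Q_0=E_0(Y\mid A,W)$, and let $g_0$ be the conditional density of $A$ given $W$. The target is
$$\psi_0(x)=E_0\bar Q_0(x,W).$$
Under positivity and no unmeasured confounding, this is the mean potential outcome at dose $x$.

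The HAL basis functions $\phi_u$ of order $k$ are products of $d$ univariate factors, one per coordinate. Each factor is a monomial $t^i/i!$ with $0\le i\le k$, or a truncated power $(t-y)_+^k/k!$ with knot $y\in(0,1)$. Here $(t-y)_+^0=1\{t\ge y\}$. The class $D^{(k)}_M$ consists of the mixtures $\int\phi_u\,d\mu(u)$ over signed measures of total variation at most $M$ (van der Laan, 2023). We put $r=k+1$, and write $O^+$ for an order up to a power of $\log n$.

Rodriguez et al. (2026, Theorems 3.4, 4.2, 6.3 and 6.5) derive pointwise asymptotic normality of a Targeted HAL at rate $O^+(n^{-r/(2r+1)})$. These theorems assume a $J$-dimensional sieve $S$ with
$$\sup_{\psi\in D_M^{(k)}}\inf_{f\in S}\|\psi-f\|_\infty=O^+(J^{-r}).\tag{1}$$
For the DRC they also assume that $k\ge1$, that both nuisance functions lie in HAL classes of order at least one, and that the product of the sup-norm nuisance errors is smaller than $n^{-(r+1)/(2r+1)}$. We show that (1) cannot hold. Moreover, once it is dropped, no estimator has the stated rate at every point.

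We therefore control the *exceptional set* of points at which the normal approximation is inaccurate. Define
$$\rho_n=n^{-r/(2r+1)}(\log n)^{\gamma/(2r+1)},\qquad 
\gamma=\begin{cases}0,&d=1,\\ r(d-1)+\tfrac12,&d\ge2.\end{cases}\tag{2}$$
For a chosen standard error $s_n$, our Targeted HAL has an exceptional set of measure $O((\rho_n/s_n)^{2r+1})$, apart from nuisance terms. No estimator has a smaller one in order. The nuisance terms vanish asymptotically when both $L^2$ nuisance errors tend to zero and their product is $o(s_n/(\log n)^{3(d-1)})$. Normality at almost every point follows, with no approximation assumption. If the approximation rate in (1) happens to hold for the projection of $\psi_0$ itself, then under the nuisance rates of Rodriguez et al. the same estimator is asymptotically normal at every point.

Several lines of work are related. Dimension-free $L^2$ rates for these classes appear in Bibaut and van der Laan (2019), Fang et al. (2021) and Ki et al. (2024). The pointwise theory of van der Laan (2023) also uses uniform spline approximation. García Meixide et al. (2026) prove normality for a principal component version of zero-order HAL in one dimension, on a smaller class. Cho and Liu (2026) treat tensor-product Sobolev–Hilbert spaces. For the DRC, product conditions on nuisance errors are familiar from Kennedy et al. (2017) and Semenova and Chernozhukov (2021). Bonvini and Kennedy (2022) and Kim and Wang (2026) relax them under Hölder or kernel assumptions. The idea of requiring coverage at most points goes back to Wahba (1983), and was developed by Hall and Horowitz (2013) and Cai et al. (2014). To our knowledge, neither the optimal size of the exceptional set nor almost-everywhere normality over the full multivariate HAL class was previously known.

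Section 2 explains the limits of uniform sieve approximation. Section 3 constructs the working model and its canonical gradient. Section 4 defines the estimator and proves the theorem for the DRC, and Section 5 extends it to general target functions. Section 6 proves optimality, and Section 7 is a discussion.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $Pf$; $P_n$ | $\int f\,dP$; empirical distribution |
| $\lVert\cdot\rVert_p$, $\langle\cdot,\cdot\rangle$, $\lvert E\rvert$ | Lebesgue norm, inner product and measure on $[0,1]^d$ |
| $\lVert\cdot\rVert_{P_0}$ | Norm of $L^2(P_0)$ |
| $S_L$, $J$ | Sparse-grid working model of level $L$, and its dimension |
| $\Pi_L$, $K_x$ | Orthogonal projection on $S_L$, and its kernel at $x$ |
| $s_n=(J/n)^{1/2}$ | Order of the standard error |
| $D_x^*$ | Canonical gradient of $\Pi_L\psi_0(x)$ |
| $c,C$ | Positive constants not depending on $n$ or $x$ |

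## 2 Uniform sieve approximation and its limitations

All our lower bounds use the following submodel $\mathcal M_0$. There are no covariates, $A$ is uniform, and $Y\in\{-1,1\}$ has conditional mean $\psi(A)$, where $\psi\in D^{(k)}_{M_0}$ and $M_0=\min(M,1/2)$. Since $0\le\phi_u\le1$, we have $|\psi|\le1/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\psi,P_{\psi'})\le\tfrac43\|\psi-\psi'\|_2^2.\tag{3}$$

**Lemma 2.1.**

(a) For every linear space $S$ of dimension $J$, the left side of (1) is at least $cMJ^{-(k+1/2)}$.

(b) Fix $x\in(0,1)^d$ and $\alpha>k/(2k+1)$. For any sequence of estimators $\hat\psi_n$, there is a fixed $P_\psi\in\mathcal M_0$ under which $\hat\psi_n(x)-\psi(x)$ is not $O_P(n^{-\alpha})$.

*Proof.* Take a smooth $\zeta$ supported in $(-1,1)$, with $\zeta(0)>0$ and $\int|\zeta^{(r)}|=1$. If $(y-h,y+h)\subset(0,1)$, Taylor's formula shows that $\zeta_{y,h}(a)=h^k\zeta((a_1-y)/h)$ belongs to $D^{(k)}_1$. Its $L^2$ norm is $ch^{k+1/2}$.

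For (a) we use the classical argument for widths. Take $2J$ such functions with disjoint supports and $h=1/(4J)$. After normalization they are orthonormal, so the squared norms of their projections on $S\cap L^2$ sum to at most $J$. One of the normalized functions is therefore at distance at least $2^{-1/2}$ from $S$. Now undo the normalization and use $\|\cdot\|_\infty\ge\|\cdot\|_2$.

For (b), let $\psi_z=\sum_{j\ge j_0}z_j\zeta_{x_1,2^{-j}}$, where $j_0$ is large and $z$ ranges over the closed $\ell_1$ ball of radius $M_0$. Suppose the rate holds for every $z$, and fix $\alpha'\in(k/(2k+1),\alpha)$. The sets
$$\{z:\ P_{\psi_z}(|\hat\psi_n(x)-\psi_z(x)|\le n^{-\alpha'})\ge2/3\text{ for all }n\ge n_0\},\qquad n_0=1,2,\dots,$$
cover the ball. They are closed, because $\psi_z(x)$ is continuous in $z$ and the law of the sample is continuous in total variation. By Baire's theorem, for some $z$ and $t>0$, one of these sets contains $z$ and every vector obtained by adding $t$ to one coordinate of $z$.

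Choose that coordinate $j$ so that $2^{(2k+1)j}\asymp n\log n$. By (3), the total variation distance between the two laws of the sample tends to zero. The two values at $x$ differ by $t\zeta(0)2^{-kj}$, which eventually exceeds $2n^{-\alpha'}$. Two disjoint events then have probability at least $2/3-o(1)$ under the same law, a contradiction. ∎

For $k\ge1$, every distribution in $\mathcal M_0$ meets the smoothness and positivity conditions of Rodriguez et al. A theorem at the dimension-free rate for the whole class must therefore allow exceptional points.

## 3 Projection of the DRC on a sparse-grid spline working model

### 3.1 The working model and its approximation properties

Let $V_j$ be the space of univariate splines of degree $k$ with simple knots in $2^{-j}\mathbb Z\cap(0,1)$, and let $\pi_j$ be the orthogonal projection on $V_j$. The $L^\infty$ operator norm of $\pi_j$ is bounded by a constant depending only on $k$ (Shadrin, 2001). By self-adjointness, so is its $L^1$ operator norm.

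Put $\Delta_0=\pi_0$ and $\Delta_j=\pi_j-\pi_{j-1}$. For $\mathbf j\in\mathbb N_0^d$, put $\Delta_{\mathbf j}=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$ and $|\mathbf j|=\sum_i j_i$. The $\Delta_{\mathbf j}$ are mutually orthogonal projections that sum to the identity. They are uniformly bounded on $L^1$. Define
$$\Pi_L=\sum_{|\mathbf j|\le L}\Delta_{\mathbf j}.$$
Its range $S_L=\sum_{|\mathbf j|\le L}V_{j_1}\otimes\dots\otimes V_{j_d}$ is the usual sparse-grid space (Dũng et al., 2018), and is spanned by HAL basis functions. The number of $\mathbf j$ with $|\mathbf j|=l$ is of order $(l+1)^{d-1}$. We write $\mathcal R_N$ for the indices $u$ whose knots all lie in $2^{-N}\mathbb Z$.

**Lemma 3.1.** The following hold with $C=C(k,d)$.

(a) $\|\Delta_{\mathbf j}\phi_u\|_p\le C2^{-(k+1/p)|\mathbf j|}$ for all $u$ and $p\in\{1,2,\infty\}$.

(b) Each $\psi\in D_M^{(k)}$ is within $L^2$ distance $CM2^{-(k+1/2)N}$ of a sum $\sum_{u\in\mathcal R_N}\beta_u\phi_u$ with $\|\beta\|_1\le CM$.

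(c) If $|\mathbf j|\le N$, then $\Delta_{\mathbf j}f=\sum_{u\in\mathcal R_N}\beta_u\phi_u$ with $\|\beta\|_1\le C2^{r|\mathbf j|}\|f\|_1$.

*Proof.* Consider a univariate truncated power $\phi_y$. Let $y_i=2^{-j}(\lceil2^jy\rceil+i)$ for $i=0,\dots,k$. Let $\ell_i$ be the Lagrange weights that reproduce the value at $y$ of any polynomial of degree at most $k$ from its values at these nodes. Then $\sum_i|\ell_i|\le C$. Set
$$q_{j,y}=\sum_{i:\,y_i<1}\ell_i\phi_{y_i}\in V_j.$$
The difference $\phi_y-q_{j,y}$ vanishes outside $[y,y_k]$ and is $O(2^{-kj})$ on it. Thus
$$\|\phi_y-q_{j,y}\|_p\le C2^{-(k+1/p)j}.$$
The operator $\Delta_{j+1}$ is uniformly bounded on $L^p$, and it annihilates $q_{j,y}$ and the monomials. This proves (a) for $d=1$, and taking products proves it in general. For (b), replace every truncated power in $\phi_u$ by $q_{N,y}$ and integrate against $\mu$.

For (c), the HAL coefficients of a univariate spline are its derivatives at zero and the jumps of its $k$-th derivative. On a cell $I$ of length $2^{-j}$, a polynomial $q$ of degree at most $k$ satisfies $\sup_I|q^{(i)}|\le C2^{(i+1)j}\int_I|q|$. Hence the map from $f\in L^1$ to the coefficients of $\Delta_jf$ in $\ell_1$ has norm at most $C2^{rj}$. Apply it one coordinate at a time and use Fubini's theorem. ∎

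Summing (a) over $|\mathbf j|>L$ gives, for $\psi\in D_M^{(k)}$ and $L\ge1$,
$$\|\psi-\Pi_L\psi\|_1\le CM2^{-rL}L^{d-1},\qquad 
\|\psi-\Pi_L\psi\|_\infty\le CM2^{-kL}L^{d-1}\ \ (k\ge1).\tag{4}$$

### 3.2 The projection kernel has squared norm of order $J$

For an orthonormal basis $\varphi_1,\dots,\varphi_J$ of $S_L$, let $K_x=\sum_l\varphi_l(x)\varphi_l$. Then $\Pi_Lf(x)=\langle K_x,f\rangle$.

**Lemma 3.2.** Uniformly in $x\in[0,1]^d$ and $L\ge1$,
$$\|K_x\|_2^2=K_x(x)\asymp J\asymp2^LL^{d-1}.$$
Consequently $\|K_x\|_\infty\le CJ$, and $\|f\|_\infty^2\le CJ\|f\|_2^2$ for $f\in S_L$.

*Proof.* The diagonal of the kernel of $\pi_j$ is $\kappa_j(t)=\sup_{0\ne f\in V_j}f(t)^2/\|f\|_2^2$. Equivalence of norms for polynomials on a cell gives $\kappa_j\le C2^j$. At each $t$, some B-spline is at least $1/(k+1)$. It takes values in $[0,1]$ and is supported on at most $k+1$ cells, so $\kappa_j\ge c2^j$.

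Put $a_j=\kappa_j-\kappa_{j-1}\ge0$, with $\kappa_{-1}=0$. Summation by parts gives
$$\sum_{j\le m}2^{-j}a_j=2^{-m}\kappa_m+\tfrac12\sum_{j<m}2^{-j}\kappa_j\asymp m+1.$$
Summing first over $j_d$ in $K_x(x)=\sum_{|\mathbf j|\le L}\prod_i a_{j_i}(x_i)$, we obtain
$$K_x(x)\asymp2^L\sum_{j_1+\dots+j_{d-1}\le L}\ \prod_{i<d}2^{-j_i}a_{j_i}(x_i).$$
The index set lies between $\{0,\dots,\lfloor L/d\rfloor\}^{d-1}$ and $\{0,\dots,L\}^{d-1}$. Hence $K_x(x)\asymp2^LL^{d-1}$. Integration over $x$ gives the order of $J$, and Cauchy–Schwarz gives the last two claims. ∎

### 3.3 Canonical gradient and exact remainder

For bounded $h$ and a nuisance pair $(Q,g)$, define
$$(\Gamma_{Q,g}h)(O)=\frac{h(A)\{Y-Q(A,W)\}}{g(A\mid W)}+\int h(a)Q(a,W)\,da,\qquad\Gamma_0=\Gamma_{\bar Q_0,g_0}.$$
The canonical gradient of $\Pi_L\psi_0(x)$ is $D_x^*=\Gamma_0K_x-\Pi_L\psi_0(x)$ (Rodriguez et al., 2026, Lemma 3.1). We assume that, for some $\delta\in(0,1)$,
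$$\delta\le g_0\le\delta^{-1},\qquad \mathrm{Var}_0(Y\mid A,W)\ge\delta,\qquad E_0(e^{\delta|Y|}\mid A,W)\le\delta^{-1}.\tag{5}$$
Call $(Q,g)$ *admissible* if $|Q|\le\delta^{-2}$ and $g\ge\delta$. The true pair is admissible.

**Lemma 3.3.** Under (5) there is a constant $B$ such that, for every admissible pair and $\Gamma=\Gamma_{Q,g}$:

(a) $P_0|\Gamma h|^p\le p!\,B^p\|h\|_2^2\|h\|_\infty^{p-2}$ for all integers $p\ge2$.

(b) $\mathrm{Var}_0(\Gamma_0K_x)\ge J/B$ for every $x$.

(c) $P_0\Gamma h=\langle h,\psi_0+R\rangle$ for a bounded $R$ with $\|R\|_1\le B\|Q-\bar Q_0\|_{P_0}\|g-g_0\|_{P_0}$.

(d) $\int P_0\{(\Gamma-\Gamma_0)K_x\}^2dx\le BJ(\|Q-\bar Q_0\|_{P_0}+\|g-g_0\|_{P_0})^2$.

*Proof.* The law of $(A,W)$ and the measure $da\,dP_0(w)$ are comparable within a factor $\delta^{-1}$. Part (a) follows from $E_0(|Y|^p\mid A,W)\le p!\,\delta^{-p-1}$ and $\|h\|_1^p\le\|h\|_p^p\le\|h\|_2^2\|h\|_\infty^{p-2}$. For (b), conditioning on $(A,W)$ bounds the variance below by $\delta^2\|K_x\|_2^2$. For (c), direct calculation gives
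$$R(a)=E_0[\{(1-g_0/g)(Q-\bar Q_0)\}(a,W)],$$
and Cauchy–Schwarz applies.

For (d), write
$$(\Gamma-\Gamma_0)K_x=K_x(A)Z+\Pi_L\{(Q-\bar Q_0)(\cdot,W)\}(x),\qquad Z=\frac{\bar Q_0-Q}{g}+\frac{(Y-\bar Q_0)(g_0-g)}{gg_0}.$$
For the first term use $\int K_x(A)^2dx=K_A(A)\le CJ$. For the second use that $\Pi_L$ is an $L^2$ contraction. ∎

## 4 Targeted HAL with an unpenalized sparse grid

### 4.1 Defining the estimator

Fix $\epsilon>0$, and choose $L=L_n$ with $n^\epsilon\le2^L\le n^{1-\epsilon}$. Put
$$s_n=(J/n)^{1/2},\qquad L'=L+\Big\lceil\frac{d-1}{r}\log_2L\Big\rceil,\qquad N=\lceil\log_2n\rceil,\qquad\lambda=\Lambda s_n2^{-rL}\sqrt L.$$
Here $\Lambda$ is a sufficiently large constant, depending on $k,d,\delta,\epsilon$ but not on $M$. We have $L\asymp\log n$, and $L'\le N$ for large $n$. By Lemma 3.2 and (2),
$$(\rho_n/s_n)^{2r+1}\asymp\begin{cases}2^{-rL}/s_n,&d=1,\\ 2^{-rL}\sqrt L/s_n,&d\ge2.\end{cases}\tag{6}$$

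Split the sample into two folds, with sizes $n_1,n_2$ differing by at most one and empirical distributions $P_{n,1},P_{n,2}$. Let $(\bar Q_v,g_v)$ be an admissible pair fitted outside fold $v$. Put
$$\Gamma_v=\Gamma_{\bar Q_v,g_v},\qquad\theta_n(h)=\sum_{v=1}^2\frac{n_v}{n}P_{n,v}\Gamma_vh.$$
This is the cross-fitted one-step estimator of $\langle h,\psi_0\rangle$. Hence $\|f\|_2^2-2\theta_n(f)$ estimates $\|f-\psi_0\|_2^2$ up to a constant. Doubly robust risks of this kind were used for the DRC by Díaz and van der Laan (2013).

Let $\tilde\Pi=\Pi_{L'}-\Pi_L$, $\tilde\phi_u=\tilde\Pi\phi_u$ and $F_\beta=\sum_{u\in\mathcal R_N}\beta_u\tilde\phi_u$. Our Targeted HAL is $\psi_n^*=f_n+F_{\beta_n}$, where
$$(f_n,\beta_n)\in\operatorname*{argmin}_{f\in S_L,\ \beta}\ \Big\{\|f+F_\beta\|_2^2-2\theta_n(f+F_\beta)+2\lambda\|\beta\|_1\Big\}.\tag{7}$$
This is a least squares LASSO in an orthonormal basis of $S_{L'}$, and its fitted function is unique. By orthogonality, $f_n(x)=\theta_n(K_x)$. For $d=1$ we have $L'=L$, and the penalized block is absent.

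Let $\sigma_n^2(x)$ be the empirical variance of the $n$ values $(\Gamma_vK_x)(O_i)$, where $v$ is the fold containing $i$. The studentized error is
$$T_n(x)=\sqrt n\,\{\psi_n^*(x)-\psi_0(x)\}/\sigma_n(x).$$

### 4.2 Analysis of the LASSO step

Let $R_v$ be the remainder of $\Gamma_v$ in Lemma 3.3(c). Put $R_n=\sum_v(n_v/n)R_v$ and $G_n=\tilde\Pi(\psi_0+R_n)$, and define
$$\xi(h)=\theta_n(h)-\langle h,\psi_0+R_n\rangle=\sum_v\frac{n_v}n(P_{n,v}-P_0)\Gamma_vh.$$

The next lemma rests on two observations. First, removing a low-dimensional projection from each LASSO covariate permits a much smaller penalty; this idea is from Dalalyan et al. (2017) and Ortelli and van de Geer (2021). Second, the cutoff at $L'$ turns the second-order remainder into a HAL function, whose coefficients are controlled by $\|R_n\|_1$ alone.

**Lemma 4.1.** Let $d\ge2$ and $\psi_0\in D_M^{(k)}$, and assume (5). For large $n$, the event $\Omega_0=\{\max_{u\in\mathcal R_N}|\xi(\tilde\phi_u)|\le\lambda/2\}$ has probability at least $1-C/n$. On this event,
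$$\frac{\|F_{\beta_n}-G_n\|_2^2}{s_n^2}\le C\Big(\frac{\rho_n}{s_n}\Big)^{2r+1}+CL^{2d-3/2}\frac{\|R_n\|_1}{s_n}.$$

*Proof.* Sum Lemma 3.1(a) over $L<|\mathbf j|\le L'$, using orthogonality when $p=2$. This gives
$$\|\tilde\phi_u\|_1\le C2^{-rL}L^{d-1},\qquad\|\tilde\phi_u\|_2\le C2^{-rL}\sqrt J,\qquad\|\tilde\phi_u\|_\infty\le C2^{-rL}JL.\tag{8}$$
By Lemma 3.3(a), Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) applies in each fold conditionally on the other. For fixed $h$, with probability at least $1-4e^{-t}$,
$$|\xi(h)|\le C\big(\|h\|_2\sqrt{t/n}+\|h\|_\infty t/n\big).\tag{9}$$
There are at most $Cn^d$ indices in $\mathcal R_N$. Taking $t=(d+1)\log n$ bounds the maximum by $C2^{-rL}(s_n\sqrt L+s_n^2L^2)$. Since $s_n$ decays polynomially, this is at most $\lambda/2$ for large $\Lambda$ and $n$.

Up to a constant, the part of (7) involving $\beta$ is $\|F_\beta-G_n\|_2^2-2\xi(F_\beta)+2\lambda\|\beta\|_1$. On $\Omega_0$, every $\beta$ therefore satisfies
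$$\begin{aligned}\|F_{\beta_n}-G_n\|_2^2&\le\|F_\beta-G_n\|_2^2+\lambda\|\beta_n-\beta\|_1+2\lambda(\|\beta\|_1-\|\beta_n\|_1)\\&\le\|F_\beta-G_n\|_2^2+3\lambda\|\beta\|_1.\end{aligned}$$
Take $\beta=\beta'+\beta''$, where $\beta'$ approximates $\psi_0$ as in Lemma 3.1(b), and $\beta''$ represents $\tilde\Pi R_n$ exactly as in Lemma 3.1(c). Since $\tilde\Pi$ is an orthogonal projection and $\lambda\ge cn^{-r}$,
$$\|F_\beta-G_n\|_2^2\le Cn^{-(2k+1)}\le C\lambda.$$
Also,
$$\|\beta\|_1\le C+C2^{rL'}L^{d-1}\|R_n\|_1\le C+C2^{rL}L^{2d-2}\|R_n\|_1.$$
Insert these bounds, divide by $s_n^2$ and use (6). ∎

### 4.3 Asymptotic normality theorem for the DRC

**Theorem 4.2.** Let $k\ge0$, $d\ge1$ and $\psi_0\in D_M^{(k)}$, and assume (5). Suppose that, for $v=1,2$ and deterministic sequences $b_n,e_n$,
$$\|\bar Q_v-\bar Q_0\|_{P_0}\|g_v-g_0\|_{P_0}=O_P(b_n),\qquad\|\bar Q_v-\bar Q_0\|_{P_0}+\|g_v-g_0\|_{P_0}=O_P(e_n).$$
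Define
$$w_n=\Big(\frac{\rho_n}{s_n}\Big)^{2r+1}+(\log n)^{3(d-1)}\frac{b_n}{s_n}+e_n^2.$$

**(i) Size of the exceptional set.** For each $\eta>0$ and all large $n$, there is a nonrandom set $E_n(\eta)$ with $|E_n(\eta)|\le C_\eta w_n$ such that every $x\notin E_n(\eta)$ satisfies
$$P\big(|\psi_n^*(x)-\psi_0(x)-P_nD_x^*|>\eta s_n\big)\le\eta,\qquad\sup_t|P(T_n(x)\le t)-\Phi(t)|\le\eta.\tag{10}$$
Here $\Phi$ is the standard normal distribution function. The constant $C_\eta$ and the threshold on $n$ are uniform over any family of distributions for which the assumptions hold uniformly.

**(ii) Asymptotic normality at almost every point.** Suppose $w_n=O((\log n)^{-1-c})$ for some $c>0$. Refit the estimator only at the sample sizes $m_i=\lceil e^{i/\log i}\rceil$, $i\ge3$, and let $\underline n$ be the largest $m_i\le n$. Then $\underline n/n\to1$, and
$$T_{\underline n}(x)\Rightarrow N(0,1)\quad\text{for Lebesgue-almost every }x.$$

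**(iii) Asymptotic normality at every point.** Suppose that
$$L^{d-1}\|\psi_0-\Pi_L\psi_0\|_\infty=o(s_n),\qquad LJb_n=o(s_n),\qquad Je_n^2\to0.\tag{11}$$
Then (10) holds at every $x$ for all large $n$. Moreover,
$$\sup_x|\psi_n^*(x)-\psi_0(x)-P_nD_x^*|=o_P(s_n),\qquad\|\psi_n^*-\psi_0\|_\infty=O_P(s_n\sqrt{\log n}).$$

*Proof.* Define
$$H(x)=\sum_v\frac{n_v}n(P_{n,v}-P_0)(\Gamma_v-\Gamma_0)K_x,\qquad\tau(x)^2=\sum_v\frac{n_v}nP_{n,v}\{(\Gamma_v-\Gamma_0)K_x\}^2.$$
Since $f_n(x)=\Pi_L(\psi_0+R_n)(x)+P_nD_x^*+H(x)$, we have the exact expansion
$$\psi_n^*(x)-\psi_0(x)-P_nD_x^*=\big\{H+(F_{\beta_n}-G_n)+\Pi_{L'}R_n+(\Pi_{L'}\psi_0-\psi_0)\big\}(x).\tag{12}$$

*The leading term.* Lemmas 3.2 and 3.3 give, uniformly in $x$,
$$\sigma_0^2(x):=P_0(D_x^*)^2\asymp J,\qquad P_0|D_x^*|^3\le CJ^2,\qquad P_0(D_x^*)^4\le CJ^3.$$
By the Berry–Esseen theorem, the distribution function of $U_n(x)=\sqrt nP_nD_x^*/\sigma_0(x)$ is uniformly within $Cs_n$ of $\Phi$. Let $\tilde\sigma^2(x)$ be the empirical variance of $D_x^*$. The fourth moment bound and the triangle inequality for empirical standard deviations give
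$$E|\tilde\sigma^2(x)/\sigma_0^2(x)-1|\le Cs_n,\qquad|\sigma_n(x)-\tilde\sigma(x)|\le\tau(x).\tag{13}$$

*Part (i).* Fix a small $\eta_1>0$. Choose $C_1$ so that, for $v=1,2$ and large $n$, the event
$$\Omega_v=\Big\{\|R_v\|_1\le C_1b_n,\ \int P_0\{(\Gamma_v-\Gamma_0)K_x\}^2dx\le C_1Je_n^2\Big\}$$
has probability at least $1-\eta_1$. This is possible by Lemma 3.3(c,d). The event $\Omega_v$ is determined by the data outside fold $v$. Put $\Omega=\Omega_0\cap\Omega_1\cap\Omega_2$, omitting $\Omega_0$ if $d=1$. Then $P(\Omega^c)\le3\eta_1$ for large $n$.

In the contribution of fold $v$ to $H$ and $\tau$, bound $1_\Omega$ by $1_{\Omega_v}$ and condition on the other fold. This yields
$$E\Big[1_\Omega\int(H^2/s_n^2+\tau^2/J)\Big]\le CC_1e_n^2.\tag{14}$$
By the $L^1$ bound on $\Delta_{\mathbf j}$, by (4) and by the choice of $L'$,
$$\|\Pi_{L'}R_n\|_1\le CL^{d-1}\|R_n\|_1,\qquad\|\Pi_{L'}\psi_0-\psi_0\|_1\le C2^{-rL}.$$
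Now set
$$X=\frac{H^2+(F_{\beta_n}-G_n)^2}{s_n^2}+\frac{\tau^2}J+\frac{|\Pi_{L'}R_n|+|\Pi_{L'}\psi_0-\psi_0|}{s_n}.$$
If $d=1$, then $F_{\beta_n}=G_n=0$. If $d\ge2$, we use Lemma 4.1 and $2d-3/2\le3(d-1)$. In both cases the preceding bounds and (6) give
$$\int E[1_\Omega X(x)]\,dx\le C_{\eta_1}w_n.$$
Let $E_n=\{x:E[1_\Omega X(x)]>\eta_1^3\}$. By Markov's inequality, $|E_n|\le C_{\eta_1}\eta_1^{-3}w_n$.

For $x\notin E_n$, Markov's inequality also gives $X(x)\le\eta_1^2$ with probability at least $1-4\eta_1$. On that event, (12) is at most $3\eta_1s_n$ in absolute value, and $\tau(x)\le\eta_1\sqrt J$. Together with (13), this shows that for large $n$, with probability at least $1-5\eta_1$,
$$T_n(x)=\frac{U_n(x)+z_1}{1+z_2},\qquad|z_1|,|z_2|\le C\eta_1,$$
where $C$ does not depend on $\eta_1$. A shift or relative rescaling of size $C\eta_1$ changes $\Phi$ by $O(\eta_1)$ uniformly. The Kolmogorov distance in (10) is therefore at most $C(\eta_1+s_n)$. Choosing $\eta_1$ small in terms of $\eta$ proves (i).

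*Part (ii).* We have $m_{i+1}/m_i\to1$, and $\sum_iw_{m_i}<\infty$ because $\log m_i\sim i/\log i$. By the Borel–Cantelli lemma for Lebesgue measure, almost every $x$ belongs, for each integer $l\ge1$, to only finitely many of the sets $E_{m_i}(1/l)$. Every such $x$ has the stated limit.

*Part (iii).* The functions $\tilde\phi_u$ are orthogonal to $S_L$. So (8) and (11) give
$$\max_u|\langle\tilde\phi_u,\psi_0+R_n\rangle|\le C2^{-rL}\big(L^{d-1}\|\psi_0-\Pi_L\psi_0\|_\infty+JL\|R_n\|_1\big)=o_P(\lambda).$$
Hence $\max_u|\theta_n(\tilde\phi_u)|\le\lambda$ with probability tending to one. On this event, $\|F_\beta\|_2^2-2\theta_n(F_\beta)+2\lambda\|\beta\|_1\ge\|F_\beta\|_2^2$ for all $\beta$, which forces $F_{\beta_n}=0$.

The right side of (12) then equals $H+\Pi_LR_n+\Pi_L\psi_0-\psi_0$. The projection bias is uniformly $o(s_n)$, and $\|\Pi_LR_n\|_\infty\le CJ\|R_n\|_1=o_P(s_n)$. The function $H$ lies in $S_L$, as does $x\mapsto\{(\Gamma_v-\Gamma_0)K_x\}(O_i)$ for each $i$. Lemma 3.2 and (14) therefore give
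$$\|H\|_\infty^2/s_n^2+\|\tau\|_\infty^2/J=O_P(Je_n^2)=o_P(1).$$
This proves the uniform expansion, and (10) follows as in (i).

Finally, $x\mapsto P_nD_x^*$ is a polynomial of coordinate degree at most $k$ on each of $2^{Ld}$ cubes. Its sup-norm is thus at most $C$ times its maximum over $(k+1)^d2^{Ld}$ fixed points. Bernstein's inequality as in (9), with a union bound, shows that this maximum is $O_P(s_n\sqrt{\log n})$. ∎

### 4.4 Selecting the level of the working model

Increasing $L$ by one multiplies $s_n$ by a bounded factor, so each order of $s_n$ below can be realized.

**Remark (on the rate).** The first term of $w_n$ tends to zero whenever $s_n/\rho_n\to\infty$, however slowly. For part (ii) one may take $s_n\asymp\rho_n(\log n)^{1/(2r)}$. Without the penalized block, (4) would give a first term larger by the factor $(\log n)^{d-3/2}$ when $d\ge2$.

**Remark (on the nuisance conditions).** At these choices of $s_n$, parts (i) and (ii) need a product of errors below $n^{-r/(2r+1)}$ up to logarithms, in place of $n^{-(r+1)/(2r+1)}$. The errors are measured in $L^2(P_0)$, and no smoothness or Donsker condition is placed on the nuisances. Two rates $O_P(n^{-1/4})$ suffice for every $k\ge0$ and every $d$.

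**Remark (on normality at every point).** Let $k\ge1$, and let both nuisance errors be $O_P^+(n^{-2/5})$, the slowest rate allowed by Rodriguez et al. If $\|\psi_0-\Pi_L\psi_0\|_\infty=O^+(J^{-r})$, then (11) holds with $s_n\asymp n^{-r/(2r+1)}(\log n)^c$ for large $c$. This gives their conclusion from an assumption on $\psi_0$ alone. For arbitrary $\psi_0\in D_M^{(k)}$, (4) shows that (11) holds with $s_n\asymp n^{-k/(2k+1)}(\log n)^c$. By Lemma 2.1(b), that exponent cannot be improved.

## 5 General asymptotic normality of the Targeted HAL

Now let $O\sim P_0$ be any data structure, with target function $\psi_0=\Psi(P_0)$. Suppose that $P\mapsto\langle h,\Psi(P)\rangle$ has a gradient $D_{h,P}$ that is linear in $h$. Put $\Gamma_Ph=\langle h,\Psi(P)\rangle+D_{h,P}$. Let $\Gamma_0=\Gamma_{P_0}$, and let $\Gamma_v$ be a linear estimate of this map computed outside fold $v$. Define $D_x^*$, $\psi_n^*$ and $T_n$ as before.

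**Assumption 5.1.** For a constant $B$, all large $n$ and $v=1,2$:

- **(A1) Smoothness.** $\psi_0\in D_M^{(k)}$.
- **(A2) Moments.** $\Gamma_0$ and $\Gamma_v$ satisfy the inequality of Lemma 3.3(a).
- **(A3) Nondegenerate variance.** $\mathrm{Var}_0(\Gamma_0K_x)\ge J/B$ for all $x$.
- **(A4) Second-order remainder.** $P_0\Gamma_vh=\langle h,\psi_0+R_v\rangle$ for some $R_v\in L^2$ with $\|R_v\|_1=O_P(b_n)$.
- **(A5) Consistency of the gradient.** $\int P_0\{(\Gamma_v-\Gamma_0)K_x\}^2dx=O_P(Je_n^2)$.

**Theorem 5.2.** Under Assumption 5.1, with $\Lambda$ sufficiently large in terms of $k,d,B,\epsilon$, conclusions (i)–(iii) of Theorem 4.2 hold.

*Proof.* Lemmas 3.1 and 3.2 are deterministic. The proofs of Lemma 4.1 and Theorem 4.2 use the DRC structure only through linearity of the maps and Lemma 3.3(a)–(d). Conditions (A2)–(A5) supply those four facts in the form used. ∎

There is no counterpart here of the sieve approximation and sup-norm bias conditions in Assumption 6.2 of Rodriguez et al. Their sup-norm conditions on the remainder and the empirical process are replaced by the integrated conditions (A4) and (A5).

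## 6 Optimality of the rate and of the exceptional set

For a tolerance $s>0$, define
$$\mathcal E_n(s)=\inf_{\hat\psi}\sup_{P_\psi\in\mathcal M_0}\Big|\big\{x:P_\psi(|\hat\psi(x)-\psi(x)|\le s)<2/3\big\}\Big|.$$
The infimum is over all jointly measurable estimators based on $n$ observations.

### 6.1 A packing separated on sets of fixed measure

We use the following known result. Let $\mathbf W$ be the class of $1$-periodic convolutions $\mathcal B*\varphi$ with $\|\varphi\|_1\le1$, where
$$\mathcal B(x)=\prod_{i=1}^d\Big(1+2\sum_{l\ge1}l^{-r}\cos(2\pi lx_i-r\pi/2)\Big).$$
For $r\ge1$ and $p\in\{1,2\}$, the smallest radius at which $2^m$ balls of $L^p$ cover $\mathbf W$ has order
$$\omega_m=m^{-r}(\log m)^\gamma.\tag{15}$$
This is due to Birman and Solomyak (1967) for $d=1$ and to Kashin and Temlyakov (2003) for $d=2$. For $d\ge3$ it is Theorem 3.2 of Malykhin and Temlyakov (2026), which builds on the solution of the small ball problem by Bilyk, Neumayer and Ullrich (2026).

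**Lemma 6.1.** There are $c_0,C>0$ such that, for all large $m$, there is a family $\mathcal F_m$ of $2^m$ continuous functions, compactly supported in $(0,1)^d$, with $\|\partial_1^r\cdots\partial_d^rf\|_1\le C$. Distinct members satisfy
$$\|f-f'\|_2\le C\omega_m,\qquad|\{|f-f'|>c_0\omega_m\}|\ge c_0.$$

*Proof.* By (15) with $p=1$, the class $\mathbf W$ contains $2^{2m}$ functions at pairwise $L^1$ distance at least $c\omega_m$. By (15) with $p=2$, some $L^2$ ball of radius $C\omega_m$ contains $2^m$ of them. The difference $h$ of two of these satisfies
$$c\omega_m\le\|h\|_1\le c\omega_m/2+2C\omega_m\,|\{|h|>c\omega_m/2\}|^{1/2}.$$
So $|\{|h|>c_0\omega_m\}|\ge2c_0$ for a small constant $c_0$.

Multiply the functions by one smooth cutoff with values in $[0,1]$ and compact support in the open cube, equal to one outside a set of measure at most $c_0$. The two pairwise bounds follow. The distributional derivatives of each factor of $\mathcal B$, up to order $r$, are finite measures. All mixed derivatives of order at most $r$ in each coordinate are therefore bounded in $L^1$ on $\mathbf W$. Leibniz's rule gives the derivative bound. ∎

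### 6.2 The minimax measure of the exceptional set

**Theorem 6.2.** Fix $k\ge0$, $d\ge1$, $M>0$ and $\epsilon_0>0$. For all large $n$, uniformly in $0<s\le n^{-k/(2k+1)-\epsilon_0}$,
$$\mathcal E_n(s)\asymp\min\{1,(\rho_n/s)^{2r+1}\}.$$
The Targeted HAL attains this order.

*Proof.* Decrease $\epsilon_0$ if necessary so that $\rho_n$ lies in the stated range. Since $\mathcal E_n$ is nonincreasing and at most one, it suffices to treat $s\ge\rho_n$.

*Upper bound.* In $\mathcal M_0$ we may take $\Gamma_vh=\Gamma_0h=h(A)Y$. Assumption 5.1 then holds uniformly, with $b_n=e_n=0$. Choose $L$ so that $s_n\asymp s$ and $s/s_n$ exceeds a large constant. This level is allowed for a suitable $\epsilon$. Outside $E_n(1/10)$, Chebyshev's inequality and (10) give $P(|\psi_n^*(x)-\psi(x)|\le s)\ge2/3$. Theorem 5.2 bounds the measure of $E_n(1/10)$ as required.

*Lower bound.* We place the packing in a slab of volume $\nu$. Fix an odd integer $q$ with $e^{-q/18}\le c_0/16$. Put
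$$\nu=c_1(\rho_n/s)^{2r+1},\qquad m=\lceil C_1ns^2\nu\rceil,$$
where we choose first $C_1$ large and then $c_1\le1$ small. Since
$$ns^2\nu=c_1n^{-k}s^{-(2k+1)}(\log n)^\gamma\ge c_1n^{\epsilon_0},$$
we have $\log m\ge(\epsilon_0/2)\log n$ for large $n$. Extend each $f\in\mathcal F_m$ by zero and define
$$\psi_f(x)=\frac{2s}{c_0\omega_m}f(x_1/\nu,x_2,\dots,x_d).$$
This function is supported in the slab $S=[0,\nu]\times[0,1]^{d-1}$. By Taylor's formula in each coordinate, it is a mixture of products of truncated powers, with mixing density $\partial_1^r\cdots\partial_d^r\psi_f$. The $L^1$ norm of this density is at most
$$\frac{Cs\nu^{-k}}{\omega_m}\le C'\nu n^rs^{2r+1}(\log n)^{-\gamma}=C'c_1,$$
where $C'$ does not depend on $c_1$. For small $c_1$, every $P_{\psi_f}$ thus lies in $\mathcal M_0$.

Distinct members satisfy
$$|\{x\in S:|\psi_f(x)-\psi_{f'}(x)|>2s\}|\ge c_0\nu,\qquad\|\psi_f-\psi_{f'}\|_2^2\le Cs^2\nu.\tag{16}$$
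By (3), the divergence between the laws of $qn$ observations is at most $Cqns^2\nu$. This is at most $m/8$ once $C_1$ is large.

Suppose that some estimator has an exceptional set of measure at most $c_0\nu/16$ under every $\psi_f$. Let $\tilde\psi$ be the pointwise median of $q$ independent copies of it. Outside the exceptional set, Hoeffding's inequality gives $P_{\psi_f}(|\tilde\psi(x)-\psi_f(x)|>s)\le e^{-q/18}$. Therefore
$$E_{\psi_f}|\{x\in S:|\tilde\psi(x)-\psi_f(x)|>s\}|\le c_0\nu/8.$$
With probability at least $3/4$, this random measure is less than $c_0\nu/2$. By (16), at most one member of the family can have that property. We can thus identify $f$ from $qn$ observations with error probability at most $1/4$.

Fano's inequality, however, bounds the average error probability below by
$$1-\frac{m/8+\log2}{m\log2},$$
which exceeds $1/4$ for large $m$. This contradiction shows that $\mathcal E_n(s)\ge c_0\nu/16$. ∎

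**Remark (the threshold for uniform asymptotic normality).** Let $s_n$ lie in the range of Theorem 6.2. Suppose an estimator is approximately normal and centered at $\psi(x)$, with standard error at most $Cs_n$, outside sets of vanishing measure and uniformly over $\mathcal M_0$. Then $\mathcal E_n(2Cs_n)\to0$, which forces $s_n/\rho_n\to\infty$. Together with Theorem 5.2, this shows that such an estimator exists **if and only if** $s_n/\rho_n\to\infty$. Applying Theorem 6.2 to midpoints extends the lower bound to confidence intervals that are not of Wald type.

## 7 Discussion

We have removed the uniform approximation assumption from the asymptotic theory of Targeted HAL. The resulting estimator has the following properties.

- It is asymptotically linear, with the canonical gradient of the projection as influence curve, outside a small set of points.
- Apart from nuisance terms, the measure of that set is minimax optimal for every $k$ and $d$, logarithms included.
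- It is asymptotically normal at almost every point at the dimension-free rate, for every target in the HAL class.
- It is asymptotically normal at every point under (11), a condition on the true function and the nuisance rates alone.

Our results concern the estimator (7), which uses a cross-fitted one-step risk and an unpenalized sparse grid. We make no claim about the limit distribution of Algorithm 1 of Rodriguez et al. The exceptional set depends on $P_0$ and is not observed, so inference at one prespecified dose should rest on part (iii) of Theorem 4.2.

Some questions remain open. We do not know whether the additional logarithmic factor used for almost-everywhere convergence is necessary. We have not shown that the nuisance terms in $w_n$ are optimal, and higher-order corrections may reduce them. We have also treated $k$ as known and have not studied finite-sample performance.
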